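# Subconvex Sets in Banach Spaces: Regularity and Smooth Paths

Claude

*Autonomous unpublished manuscript*

J.-P. Penot proved that the Fréchet, limiting and Clarke normal cones to a closed subset of an Asplund space coincide at a point of subconvexity. We obtain this conclusion in every Banach space, for every trustworthy subdifferential, under a weaker assumption on the set. For such a subdifferential, we then show that a closed set is subconvex at all its points in an open set if and only if, near each of these points, any two of its points are joined within the set by an almost straight path of class $C^1$. Finally we determine the spaces in which several pointwise variants of subconvexity agree. In particular, for the Clarke subdifferential, subconvexity and m-subconvexity agree for all closed sets exactly when the space is reflexive.

*Keywords:* Approximate convexity, normal cone, reflexivity, smooth path, subconvexity, subsmoothness, super-regularity.

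*2020 Mathematics Subject Classification:* 49J52, 49J53, 46B10, 52A01.

## 1. Introduction

A closed convex set can be recognized from outside, by its supporting functionals, or from inside, by the segments it contains. The first-order generalizations of convexity used in nonsmooth analysis mostly take the outer view. They require that normal vectors make an almost obtuse angle with short chords. This is so for the subsmooth sets of D. Aussel, A. Daniilidis and L. Thibault [1], the super-regular sets of A. Lewis, D. Luke and J. Malick [12] (see also [5]) and the subconvex sets of J.-P. Penot [17], which are defined for an arbitrary subdifferential $\partial$.

The principal regularity result of [17] is its Theorem 2.10. Let $E$ be a closed subset of an Asplund space and let $\partial$ be larger than the Fréchet subdifferential. If $E$ is $\partial$-subconvex at $\bar x$, then
$$N_\partial(E,\bar x)=N_F(E,\bar x)=N_L(E,\bar x)=N_C(E,\bar x).$$
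If $E$ is $\partial$-metrically subconvex at $\bar x$, the Fréchet and Clarke subdifferentials of the distance function agree at $\bar x$. Outside Asplund spaces, such equalities are known when the assumption is made on the Clarke subdifferential itself [19].

The inner view was taken by A. Lewis, A. Nicolae and T. Tian [13]. They call a subset of $\mathbb R^n$ *smoothly approximately convex* when nearby points are joined within the set by almost straight $C^1$ paths. They prove that amenable sets and prox-regular sets have this property. They also show that it implies super-regularity, and that super-regularity at one point does not imply it.

Our results concern closed subsets of an arbitrary Banach space.

* Theorem 2.4 extends [17, Thm. 2.10] to every subdifferential that is trustworthy on the space (reliable, for the metric version outside Asplund spaces). It also weakens the assumption on the set.
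* Theorem 3.3, our main result, shows that the two views agree when they are taken at all points of $E$ in an open set. Subconvexity for one trustworthy subdifferential is then equivalent to smooth approximate convexity, and every tangent vector is the initial velocity of a $C^1$ arc in $E$. To our knowledge this characterization is new even in $\mathbb R^n$.
* Theorem 4.1 characterizes the spaces in which the pointwise variants of subconvexity coincide. For the Clarke subdifferential, it answers the first two questions of [17, Section 7].

The properties of subdifferentials that we need are gathered in an appendix. A comparison with earlier work closes the paper.

## 2. Subconvex sets

Throughout, $E$ is a closed subset of a real Banach space $X$, with distance function $d_E$ and indicator function $\iota_E$. Open and closed balls are denoted by $B(x,r)$ and $B[x,r]$. For a subdifferential $\partial$ in the sense of the appendix we set $N_\partial(E,x):=\partial\iota_E(x)$. The subscripts $F$ and $C$ refer to Fréchet and Clarke.

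We recall some standard facts (see [3], [16]). The Clarke derivative $d_E^\circ(x;\cdot)$ is the support function of $\partial_Cd_E(x)$, and $d_E^\circ$ is upper semicontinuous. For $x\in E$,
$$d_E^\circ(x;v)=\limsup_{u\to x,\ u\in E,\ t\downarrow0}\frac{d_E(u+tv)}{t}.\tag{1}$$
The Clarke tangent cone is $T_C(E,x)=\{v:d_E^\circ(x;v)=0\}$. Its polar $N_C(E,x)$ is the weak\* closure of the convex cone $\mathbb R_+\partial_Cd_E(x)$. The limiting cone $N_L(E,x)$ consists of the weak\* limits of sequences $x_n^*\in N_F(E,x_n)$ with $x_n\to x$ in $E$. One has
$$\partial_Fd_E(x)=N_F(E,x)\cap B_{X^*},\qquad N_F(E,x)\subset N_L(E,x)\subset\mathbb R_+\partial_Cd_E(x)\subset N_C(E,x).\tag{2}$$

**Definition 2.1.** ([17]) The set $E$ is *$\partial$-subconvex* at $\bar x\in E$ if for every $\varepsilon>0$ there is $\delta>0$ such that
$$\langle x^*,y-x\rangle\le\varepsilon\|y-x\|\tag{3}$$
whenever $x,y\in E\cap B(\bar x,\delta)$ and $x^*\in N_\partial(E,x)\cap B_{X^*}$. It is *$\partial$-m-subconvex* at $\bar x$ if this holds for $x^*\in\mathbb R_+\partial d_E(x)\cap B_{X^*}$, and *$\partial$-metrically subconvex* at $\bar x$ if it holds for $x^*\in\partial d_E(x)$.

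By [17, Thm. 2.14], $\partial_C$-subconvexity is subsmoothness. We speak of $\partial_L$-subconvexity when the cone $N_L$ is used; in $\mathbb R^n$ this is super-regularity. The next definition lets us treat normal cones and distance functions together.

**Definition 2.2.** A multimap $M:E\rightrightarrows B_{X^*}$ is *admissible* in each of the following cases:

(A) $M(x)=N_\partial(E,x)\cap B_{X^*}$, where $\partial$ is trustworthy on $X$;

(B) $M(x)=\partial d_E(x)$, where $\partial$ is reliable on $X$, or $X$ is an Asplund space and $\partial$ is arbitrary.

The following lemma transfers (3) to the Clarke subdifferential with no loss in $\varepsilon$. Its proof is a variant of arguments of Treiman [20] and of Clarke and Ledyaev [4].

**Lemma 2.3.** *Let $M$ be admissible, let $x,y\in E$ and let $\varepsilon>0$. If $\langle u^*,y-u\rangle\le\varepsilon\|y-u\|$ for all $u\in E$ near $x$ and all $u^*\in M(u)$, then $d_E^\circ(x;y-x)\le\varepsilon\|y-x\|$.*

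**Proof.** Let $v:=y-x$ and $\beta>\alpha>\varepsilon\|v\|$. Since $M(u)\subset B_{X^*}$, there is $r>0$ such that
$$\langle u^*,v\rangle\le\alpha\qquad\text{for } u\in E\cap B(x,2r),\ u^*\in M(u).\tag{4}$$
By (1), it suffices to prove that $d_E(z+tv)\le\beta t$ when $z\in E\cap B(x,r)$ and $0<t(\|v\|+\beta)\le r$. Suppose this fails for some $z$ and $t$, and set
$$h(w):=\min_{0\le s\le t}\big(\|w-z-sv\|-\beta s\big).$$
The function $h$ is convex, 1-Lipschitzian and bounded below, and $h(z)\le0$. Take $\eta>0$ with
$$\beta-\eta\|v\|>\alpha(1+\eta).\tag{5}$$
Ekeland's principle gives $p\in E$ with $h(p)\le0$ which minimizes $k:=h+\eta\|\cdot-p\|$ on $E$. From $h(p)\le0$ we get $\|p-z\|\le r$, so $p\in B(x,2r)$.

We have $\|p-z-tv\|-\beta t>0\ge h(p)$. Hence, for $w$ near $p$, the minimum defining $h(w)$ is attained at some $s<t$, and $h(w+\tau v)\le h(w)-\beta\tau$ for small $\tau>0$. Every subgradient $w^*$ of the convex function $k$ at such a point therefore satisfies
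$$\langle-w^*,v\rangle\ge\beta-\eta\|v\|,\qquad\|w^*\|\le1+\eta.\tag{6}$$

In case (A), trustworthiness applied to $\iota_E+k$ yields $u_n\to p$ in $E$, $u_n^*\in N_\partial(E,u_n)$ and $w_n^*$ satisfying (6), with $\|u_n^*+w_n^*\|\to0$. By (4) and homogeneity, $\langle u_n^*,v\rangle\le\alpha\|u_n^*\|$ for large $n$. In the limit this contradicts (5).

In case (B) with $\partial$ reliable, we use that $p$ minimizes $d_E+(1+\eta)^{-1}k$ on $X$. Thus $-(1+\eta)^{-1}w^*\in\partial d_E(p)$ for some $w^*$ satisfying (6), and (4) again contradicts (5).

In case (B) with $X$ Asplund, Lemma 5.1 and (2) give $M(u)\supset N_F(E,u)\cap B_{X^*}$. Case (A) then applies with $\partial_F$. □

In the next statement, the neighborhood in which $x$ varies may depend on $y$.

**Theorem 2.4.** *Let $E$ be a closed subset of a Banach space $X$, let $\bar x\in E$ and let $M$ be admissible. Assume that*

(H) *for every $\varepsilon>0$ there is $\delta>0$ such that, for each $y\in E\cap B(\bar x,\delta)$ with $y\ne\bar x$, inequality (3) holds for all $x\in E$ in some neighborhood of $\bar x$ and all $x^*\in M(x)$.*

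*Then*
$$N_F(E,\bar x)=N_L(E,\bar x)=N_C(E,\bar x),$$
*and in case* (A) *this cone is also $N_\partial(E,\bar x)$. Every subdifferential $\partial'$ satisfies $\partial'd_E(\bar x)=N_C(E,\bar x)\cap B_{X^*}$. The contingent cone to $E$ at $\bar x$ is $T_C(E,\bar x)$, and*
$$d\big(y-\bar x,T_C(E,\bar x)\big)=o(\|y-\bar x\|)\qquad\text{as }y\to\bar x\text{ in }E.\tag{7}$$
*Conversely, in case* (B), *relation (7) implies* (H).

On an Asplund space every subdifferential is trustworthy, since it contains $\partial_F$ by Lemma 5.1. So both parts of [17, Thm. 2.10] are covered. The theorem also applies to the Dini–Hadamard normal cone in every separable space, for instance in $\ell_1$, $L_1[0,1]$ and $C[0,1]$.

Condition (H) is strictly weaker than subconvexity. The union of the parabolas $s=\pm t^2$ satisfies (7) at the origin but is not super-regular there [13, Example 3.7].

**Proof.** Given $\varepsilon>0$, take $\delta$ as in (H). By Lemma 2.3,
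$$d_E^\circ(\bar x;y-\bar x)\le\varepsilon\|y-\bar x\|\qquad\text{for }y\in E\cap B(\bar x,\delta).\tag{8}$$
Hence $\partial_Cd_E(\bar x)\subset N_F(E,\bar x)\cap B_{X^*}=\partial_Fd_E(\bar x)$. By Lemma 5.1, all subdifferentials of $d_E$ agree at $\bar x$.

In particular $N_F(E,\bar x)\cap B_{X^*}$ is weak\* closed. As in [17] and [19], the Krein–Šmulian theorem shows that the convex cone $N_F(E,\bar x)=\mathbb R_+\partial_Cd_E(\bar x)$ is weak\* closed. It therefore equals $N_C(E,\bar x)$, and also $N_L(E,\bar x)$ by (2). In case (A), the choice $x=\bar x$ in (H) gives $N_\partial(E,\bar x)\subset N_F(E,\bar x)$, and Lemma 5.1 gives the opposite inclusion.

The contingent cone contains $T_C(E,\bar x)$ and lies in the polar of $N_F(E,\bar x)$, which is $T_C(E,\bar x)$. The distance to $T_C(E,\bar x)$ is the support function of $N_C(E,\bar x)\cap B_{X^*}$, that is, $d_E^\circ(\bar x;\cdot)$. So (8) yields (7).

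Conversely, one always has $d_E^\circ(\bar x;\cdot)\le d(\cdot,T_C(E,\bar x))$. Thus (7) gives $d_E^\circ(\bar x;y-\bar x)<\varepsilon\|y-\bar x\|$ for $y\in E\setminus\{\bar x\}$ near $\bar x$. For fixed $y$, upper semicontinuity gives $d_E^\circ(x;y-x)<\varepsilon\|y-x\|$ for $x$ near $\bar x$. In case (B) we have $M(x)\subset\partial_Cd_E(x)$, and (H) follows. □

**Corollary 2.5.** *Suppose $E$ is $\partial$-subconvex at $\bar x$ with $\partial$ as in* (A), *or $\partial$-metrically subconvex at $\bar x$ with $\partial$ as in* (B). *Then $E$ is $\partial'$-metrically subconvex at $\bar x$ for every subdifferential $\partial'$.*

**Proof.** Apply Lemma 2.3 to each pair $x,y\in E\cap B(\bar x,\delta)$ and use the inclusion $\partial'd_E\subset\partial_Cd_E$ of Lemma 5.1. □

From now on, *metrically subconvex* means $\partial_C$-metrically subconvex. Let us say that $E$ is *$\varepsilon$-straight* on a set $S$ if
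$$d_E^\circ(p;q-p)\le\varepsilon\|q-p\|\qquad\text{for all }p,q\in E\cap S.$$
Then $E$ is metrically subconvex at $\bar x$ if and only if, for every $\varepsilon>0$, it is $\varepsilon$-straight on some neighborhood of $\bar x$.

## 3. Paths in subconvex sets

Let $\gamma:[a,b]\to X$ be a path from $x$ to $y$ and let $v:=(y-x)/(b-a)$. Extending the terminology of [13], we call $\gamma$ an *$\varepsilon$-path* if $t\mapsto\gamma(t)-tv$ is Lipschitzian with rate $\varepsilon\|v\|$. For a $C^1$ path this means $\|\gamma'(t)-v\|\le\varepsilon\|v\|$ for all $t$. The notion is invariant under affine changes of parameter, and we use $[0,1]$ unless stated otherwise.

The set $E$ is *smoothly approximately convex* at $\bar x$ if, for every $\varepsilon>0$, any two points of $E$ close enough to $\bar x$ are joined by an $\varepsilon$-path of class $C^1$ with values in $E$.

A *polygon inscribed in $E$* is a continuous path that is affine on each interval of a finite subdivision and takes values in $E$ at the nodes. Its *mesh* is the greatest length of these intervals.

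The basic construction is an Euler scheme. Aiming at $y$ alone could let the errors in direction accumulate as one approaches $y$. We therefore use a field that also pulls the polygon back to the segment $[x,y]$.

**Lemma 3.1.** *Let $0<\varepsilon<1/8$, let $x,y\in E$ and suppose $E$ is $\varepsilon$-straight on $S:=B[x,\|y-x\|]$. Let $\mu>0$ and let $\mathcal V$ be a family of open sets covering $E\cap S$. Then $x$ is joined to $y$ by a polygon inscribed in $E$ which is a $12\varepsilon$-path, has mesh at most $\mu$, and has any two consecutive vertices in a common member of $\mathcal V$.*

**Proof.** We may assume $v:=y-x\ne0$. Let $a:=4\varepsilon<1/2$ and
$$\Omega:=\{(t,p)\in[0,1[\,\times E:\ \|p-x-tv\|\le a(1-t)\|v\|\}.$$
For $(t,p)\in\Omega$ we have $\|x-p\|\le\|v\|$ and $\|y-p\|\le(1+a)(1-t)\|v\|$. Writing $w:=p-x-tv$, define
$$V(t,p):=(x-p)+\frac{1+t}{1-t}(y-p)=v-\frac{2w}{1-t}.$$
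Since $p\in S$ and $d_E^\circ(p;\cdot)$ is sublinear,
$$d_E^\circ(p;V(t,p))\le\varepsilon\big(1+2(1+a)\big)\|v\|<a\|v\|.\tag{9}$$

Say that $h>0$ is *allowed* at $(t,p)\in\Omega$ if
$$h<\min\big(\mu,(1-t)/2\big),\qquad d_E\big(p+hV(t,p)\big)<ah\|v\|,$$
and $B[p,3h\|v\|]$ lies in a member of $\mathcal V$. By (9), every small $h$ is allowed. If $h$ is also so small that $B[p,4h\|v\|]$ lies in a member of $\mathcal V$, then by continuity this same $h$ is allowed at all points of $\Omega$ near $(t,p)$.

Given an allowed $h$, choose $p'\in E$ with $\|p'-p-hV(t,p)\|\le ah\|v\|$. Then
$$\|p'-x-(t+h)v\|\le\Big(1-\frac{2h}{1-t}\Big)\|w\|+ah\|v\|\le a(1-t-h)\|v\|,$$
so $(t+h,p')\in\Omega$. Moreover
$$\Big\|\frac{p'-p}{h}-v\Big\|\le3a\|v\|.\tag{10}$$
In particular $p'\in B[p,3h\|v\|]$.

Start from $(t_0,p_0):=(0,x)$ and iterate, each time taking an allowed step $h_k$ larger than half the supremum of the allowed steps. Suppose that $t_k\to t_\infty<1$. By (10), $(p_k)$ is a Cauchy sequence, so $(t_k,p_k)$ converges to a point of $\Omega$. Some fixed step is allowed near that point, which contradicts $h_k\to0$.

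Hence $t_k\to1$ and $p_k\to y$. For large $k$ we have $1-t_k\le\mu$, and $p_k$, $y$ lie in a common member of $\mathcal V$. We end the polygon with the side from $p_k$ to $y$ on $[t_k,1]$. Its slope differs from $v$ by at most $a\|v\|$, because $(t_k,p_k)\in\Omega$. □

We first record what follows from subconvexity at a single point. Assertion (c) below is equivalent to the intrinsic approximate convexity of [14], as one sees by exchanging $x$ and $y$.

**Proposition 3.2.** *For $\bar x\in E$ the following assertions are equivalent:*

(a) *$E$ is metrically subconvex at $\bar x$;*

(b) *for every $\varepsilon>0$, any two points of $E$ close enough to $\bar x$ are joined by $\varepsilon$-paths that are polygons inscribed in $E$ with arbitrarily small mesh;*

(c) *for every $\varepsilon>0$ there is $\delta>0$ such that $d_E(x+t(y-x))\le\varepsilon t\|y-x\|$ for all $x,y\in E\cap B(\bar x,\delta)$ and $t\in[0,1]$.*

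*When they hold, each $v\in T_C(E,\bar x)$ is the right derivative at $0$ of a continuous arc in $E$ starting at $\bar x$.*

**Proof.** Lemma 3.1 gives (a)⇒(b), and letting the mesh tend to $0$ gives (b)⇒(c). Assume (c) and let $x,y\in E\cap B(\bar x,\delta)$. For $u\in E$ near $x$,
$$d_E(u+t(y-x))\le\varepsilon t\|y-u\|+t\|u-x\|,$$
so (a) follows from (1).

For the last assertion, let $0<\varepsilon\le1/4$, let $\delta$ be as in (c) and let $x,y\in E\cap B(\bar x,\delta/3)$. Starting from the segment $[x,y]$, repeatedly replace the midpoint of each side $[p,q]$ by a point of $E$ within $\varepsilon\|q-p\|$ of it. The sides of the $n$-th polygon have length at most $(3/4)^n\|y-x\|$, and the next polygon differs from it by at most $\varepsilon(3/4)^n\|y-x\|$. Hence the polygons stay in $B(\bar x,\delta)$. They converge uniformly to a continuous path in $E$ that stays within $4\varepsilon\|y-x\|$ of the affine path.

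Now let $t_n:=2^{-n}$ and choose $x_n\in E$ with $(x_n-\bar x)/t_n\to v$. For large $n$, join $x_{n+1}$ to $x_n$ on $[t_{n+1},t_n]$ by such a path, with $\varepsilon=\varepsilon_n\to0$. The resulting arc satisfies $\gamma(t)=\bar x+tv+o(t)$. □

If $E$ is locally compact, Ascoli's theorem turns the polygons of (b) into $\varepsilon$-paths lying in $E$. In $\mathbb R^n$, super-regularity at a point therefore implies uniform approximation by geodesics there, which is the converse of an implication in [11]. Without compactness, Lipschitzian paths need not exist (Example 3.6). Subconvexity at the neighboring points replaces compactness, and it gives smoothness as well.

**Theorem 3.3.** *Let $E$ be a closed subset of a Banach space $X$ and let $U\subset X$ be open. The following assertions are equivalent:*

(a) *for some subdifferential $\partial$ trustworthy on $X$, the set $E$ is $\partial$-subconvex at each point of $E\cap U$;*

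(b) *$E$ is metrically subconvex at each point of $E\cap U$;*

(c) *$E$ is $\partial_C$-subconvex, that is, subsmooth, at each point of $E\cap U$;*

(d) *$E$ is smoothly approximately convex at each point of $E\cap U$.*

*When they hold, for every $x\in E\cap U$ one has*
$$T_C(E,x)=\{\gamma'(0):\ \tau>0,\ \gamma\in C^1([0,\tau],X),\ \gamma([0,\tau])\subset E,\ \gamma(0)=x\}.$$

We first construct paths whose derivatives have only jump discontinuities, and then remove the jumps.

Recall that a function $g:[a,b]\to X$ is *regulated* if it has one-sided limits everywhere, or equivalently if it is a uniform limit of step functions. We call a path *regulated* if it is a primitive of such a function. It then has one-sided derivatives $\gamma'_\pm(t)=g(t\pm)$. For each $c>0$, only finitely many of the jumps $\|\gamma'_+(t)-\gamma'_-(t)\|$ exceed $c$. We denote the supremum of the jumps by $J(\gamma)$. Thus $\gamma$ is of class $C^1$ exactly when $J(\gamma)=0$.

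**Lemma 3.4.** *Assume* (b) *of Theorem 3.3. Let $z\in E\cap U$ and $0<\varepsilon<1$. Then any two points of $E$ close enough to $z$ are joined by a regulated $\varepsilon$-path in $E\cap U$.*

**Proof.** Call a pair $(p,q)$ of points of $E$ *$\eta$-close* if the ball $B[p,\|q-p\|]$ lies in $U$ and $E$ is $\eta$-straight on it. By (b), each point of $E\cap U$ has an open neighborhood in which all pairs of points of $E$ are $\eta$-close.

Apply Lemma 3.1 with such neighborhoods as $\mathcal V$. We find that, if $\eta<1/8$ and $\eta'>0$, every $\eta$-close pair is joined by an inscribed polygon which is a $12\eta$-path, has mesh at most $1/2$, and whose consecutive vertices form $\eta'$-close pairs.

Let $\eta_n:=2^{-n}\varepsilon/24$ for $n\ge1$. Take $x,y\in E$ so near $z$ that $(x,y)$ is $\eta_1$-close and $B[x,2\|v\|]\subset U$, where $v:=y-x$. Set $\gamma_0(t):=x+tv$. Obtain $\gamma_n$ from $\gamma_{n-1}$ by replacing each side with a polygon as above on the same parameter interval, using $\eta=\eta_n$ and $\eta'=\eta_{n+1}$. By induction, $\|\gamma_n'\|_\infty\le2\|v\|$ and
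$$\|\gamma_n'-\gamma_{n-1}'\|_\infty\le12\eta_n\|\gamma_{n-1}'\|_\infty\le2^{-n}\varepsilon\|v\|.$$

So the step functions $\gamma_n'$ converge uniformly, and $(\gamma_n)$ converges to a regulated $\varepsilon$-path $\gamma$ in $B[x,2\|v\|]$. Each vertex is kept at all later stages, and the mesh of $\gamma_n$ is at most $2^{-n}$. Hence $\gamma(t)\in E$ for a dense set of $t$, and therefore for all $t$. □

The next proof adapts de Rham's corner cutting [18]. The chords are replaced by the paths just constructed.

**Lemma 3.5.** *Assume* (b) *of Theorem 3.3 and let $\gamma:[a,b]\to E\cap U$ be a regulated path. Then there is a $C^1$ path $\tilde\gamma:[a,b]\to E$ with the same values and one-sided derivatives as $\gamma$ at $a$ and $b$, such that $\|\tilde\gamma'-\gamma'\|_\infty\le2J(\gamma)$.*

**Proof.** We may assume $J(\gamma)>0$. Given $J\ge J(\gamma)$ with $J>0$, we construct a regulated path $\gamma_1$ in $E\cap U$ that agrees with $\gamma$ near $a$ and $b$ and satisfies
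$$J(\gamma_1)\le\tfrac23J,\qquad\|\gamma_1'-\gamma'\|_\infty\le\tfrac23J.\tag{11}$$

Let $t\in\,]a,b[$ be one of the finitely many points where the jump exceeds $2J/3$. Put $u:=\gamma'_-(t)$ and $w:=\gamma'_+(t)$. As $h\downarrow0$, the one-sided derivatives of $\gamma$ equal $u+o(1)$ on $[t-h,t[$ and $w+o(1)$ on $]t,t+h]$, uniformly. Also
$$\frac{\gamma(t+h)-\gamma(t-h)}{2h}\to\frac{u+w}{2}.$$
By Lemma 3.4 at $z=\gamma(t)$, we can replace $\gamma$ on $[t-h,t+h]$ by a regulated $\varepsilon(h)$-path in $E\cap U$ with the same ends, where $\varepsilon(h)\to0$.

The one-sided derivatives of the new piece equal $(u+w)/2+o(1)$, uniformly. Its interior jumps are thus $o(1)$. The jumps at $t\pm h$ and the change in the derivative are at most $J/2+o(1)$. Doing this on small disjoint intervals around all the points $t$ in question gives (11).

Iterate with $J=(2/3)^nJ(\gamma)$ for $n=0,1,\dots$. The derivatives converge uniformly, and their total change is at most $\sum_{n\ge1}(2/3)^nJ(\gamma)=2J(\gamma)$. The limit path is regulated and has no jumps. It lies in the closed set $E$, and its values and derivatives at $a$ and $b$ are those of $\gamma$. □

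**Proof of Theorem 3.3.** Corollary 2.5 gives (a)⇒(b). If (b) holds, Theorem 2.4 gives $N_C(E,x)\cap B_{X^*}=\partial_Cd_E(x)$ for all $x\in E\cap U$, whence (c). Since $\partial_C$ is trustworthy, (c)⇒(a).

An $\varepsilon$-path in $E$ from $x$ to $y$ satisfies $\|\gamma(t)-x-t(y-x)\|\le\varepsilon t\|y-x\|$. So (d)⇒(b) by Proposition 3.2.

Assume (b). The $\varepsilon$-path $\gamma$ from $x$ to $y$ given by Lemma 3.4 has $J(\gamma)\le2\varepsilon\|y-x\|$. Lemma 3.5 turns it into a $5\varepsilon$-path of class $C^1$ in $E$. This proves (d).

Finally let $x\in E\cap U$. The initial velocity of an arc in $E$ starting at $x$ is a contingent vector, so it lies in $T_C(E,x)$ by Theorem 2.4. Conversely, let $v\in T_C(E,x)$ and $t_n:=2^{-n}$, and choose $x_n\in E$ with $(x_n-x)/t_n\to v$. Then
$$\frac{x_n-x_{n+1}}{t_n-t_{n+1}}\to v.$$
For large $n$, Lemma 3.4 joins $x_{n+1}$ to $x_n$ on $[t_{n+1},t_n]$ by a regulated $\varepsilon_n$-path in $E\cap U$, with $\varepsilon_n\to0$. Together with $\gamma(0):=x$, these pieces form a path whose one-sided derivatives tend to $v$ as $t\downarrow0$. This path is regulated and $\gamma'_+(0)=v$. Lemma 3.5 provides the required $C^1$ arc. □

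One cannot ask for more than $C^1$ smoothness, since the graph of any $C^1$ function on $\mathbb R$ satisfies (d). The assumption at neighboring points cannot be dropped, even in the plane [13, Example 3.8]. In infinite dimensions the failure is more severe.

**Example 3.6.** We use the classical nowhere differentiable Lipschitzian curve in $L_1$ (see [2]). Let $Q:\ell_1\to L_1(\mathbb R_+)$ be a continuous linear surjection, let $f(t):=\mathbf 1_{[0,t^2]}$ and let
$$E:=\{(t,z)\in\mathbb R\times\ell_1:\ Qz=f(t)\}.$$
By the open mapping theorem, $d_E(t,z)\le c\|Qz-f(t)\|$ for some $c>0$. The map $f$ is Lipschitzian with rate $2\delta$ on $[-\delta,\delta]$. So for $p=(t,z)$ and $q=(t',z')$ in $E$ with $|t|,|t'|\le\delta$,
$$d_E(p+s(q-p))\le4c\delta s|t'-t|\qquad(0\le s\le1).$$
Thus $E$ is metrically subconvex at the origin. Since $d_E(t,0)\le ct^2$, the vector $(1,0)$ is tangent there.

Let $s\mapsto(t(s),z(s))$ be a Lipschitzian path in $E$ and let $\theta(s):=t(s)^2$. As $\ell_1$ has the Radon–Nikodým property, $s\mapsto Qz(s)=\mathbf 1_{[0,\theta(s)]}$ is differentiable almost everywhere. Its difference quotients have supports shrinking to a point, so their limit can only be $0$. Their norms tend to $|\theta'(s)|$ almost everywhere, so $\theta$ is constant. Hence no Lipschitzian path in $E$ starting at the origin leaves the hyperplane $t=0$. □

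## 4. Dependence on the space

At a single point, the variants of subconvexity need not agree. Their coincidence is governed by the geometry of the space.

**Theorem 4.1.** *Let $X$ be a Banach space. In each assertion, the implication is required for all closed sets $E\subset X$ and all points $\bar x\in E$.*

(a) *$\partial_C$-m-subconvexity at $\bar x$ implies $\partial_C$-subconvexity at $\bar x$ if and only if $X$ is reflexive.*

(b) *$\partial_F$-subconvexity at $\bar x$ implies $\partial_L$-subconvexity at $\bar x$ if and only if $\dim X<\infty$.*

(c) *$\partial_C$-metric subconvexity at $\bar x$ implies $\partial_C$-m-subconvexity at $\bar x$ if and only if $\dim X\le1$.*

(d) *$\partial_F$-subconvexity at $\bar x$ implies $N_F(E,\bar x)=N_C(E,\bar x)$ if and only if $X$ is an Asplund space.*

The new assertions are (a) and (b). We include the other two to complete the picture. Assertion (c) is essentially the planar example in [17, Example 2.3]. Assertion (d) uses a set considered by Fabian and Mordukhovich [8], and it shows that trustworthiness cannot be omitted from Theorem 2.4.

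Assertions (a) and (c) provide counterexamples to both missing converses in [17, Prop. 2.6]. Assertion (b) shows that [17, Prop. 2.15], read at a single point, fails in every infinite dimensional Asplund space. By Theorem 3.3, its conclusion holds when subconvexity is assumed at all points of $E$ near $\bar x$.

**Proof.** *Sufficiency.* In a reflexive space, the convex cone $\mathbb R_+\partial_Cd_E(x)$ is norm dense in $N_C(E,x)$. In finite dimensions, the limits defining $N_L$ are norm limits. The inequality $\langle x^*,y-x\rangle\le\varepsilon\|x^*\|\|y-x\|$ passes to norm limits, which settles (a) and (b). On a line, Proposition 3.2(b) shows that a metrically subconvex set is convex near $\bar x$, which settles (c). For (d), apply Theorem 2.4.

*Notation for the counterexamples.* Choose $e\in X$ and $e^*\in X^*$ with $\|e\|=\|e^*\|=\langle e^*,e\rangle=1$, and let $Y:=\ker e^*$. We write $(t,y)$ for $te+y$ and extend functionals on $Y$ by the value $0$ at $e$. The space $Y$ is reflexive, finite dimensional or Asplund exactly when $X$ is.

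For $n\ge1$ and $i\ge0$ let $a_{n,i}:=2^{-n}(1+2^{-i})$. For $i\ge1$ let
$$I_{n,i}:=[a_{n,i},a_{n,i-1}],\qquad\varphi_{n,i}(t):=2^{-n}d(t,\mathbb R\setminus I_{n,i}).$$
These intervals have disjoint interiors, so at each $t$ at most one of the tent functions $\varphi_{n,i}$ is nonzero. Moreover
$$\sum_{n,i}|\varphi_{n,i}(t)-\varphi_{n,i}(t')|\le2^{-N}|t-t'|\qquad\text{for }t,t'\le2^{-N}.\tag{12}$$

The sets built for (a)–(c) contain the origin and the points $p_n:=(2^{-n},0)$. We have $\langle e^*,p_{n-1}-p_n\rangle=\|p_{n-1}-p_n\|$. Hence subconvexity at the origin fails for any normal cone that contains $e^*$ at every $p_n$.

*Necessity in* (a). Suppose $Y$ is not reflexive. By a theorem of James [10], there are $y_j\in Y$ and $f_m\in Y^*$ with $\|y_j\|\le1$ and $\|f_m\|\le2$ such that $f_m(y_j)=1$ for $m\le j$ and $f_m(y_j)=0$ for $m>j$. Let $f$ be a weak\* cluster point of $(f_m)$ and set $g_m:=f_m-f$. Since $f(y_j)=0$, we have $g_m(y_j)=f_m(y_j)$. Also
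$$\liminf_{m\to\infty}g_m(w)\le0\qquad\text{for all }w\in Y.\tag{13}$$

The closed convex cone $K:=\{y\in Y:\ g_m(y)\ge0\text{ for all }m\}$ contains every $y_j$. Let $i\mapsto(k(i),m(i))$ enumerate the pairs of positive integers, and set $\ell_i:=g_{k(i)}+k(i)g_{m(i)}$. Define the closed set
$$E:=\{(t,y):\ y\in K,\ \ \ell_i(y)\ge\varphi_{n,i}(t)\text{ for all }n,i\}.$$

We first show that $E$ is $\partial_C$-m-subconvex at the origin. Let $p=(t,y)$ and $q=(t',y')$ be points of $E$ with $t,t'<2^{-N}$, and let $\lambda:=2^{1-N}|t'-t|$. For $s\in[0,1]$ write $p+s(q-p)=(t_s,z_s)$. Then $z_s\in K$, and by (12)
$$\ell_i(z_s)\ge(1-s)\varphi_{n,i}(t)+s\varphi_{n,i}(t')\ge\varphi_{n,i}(t_s)-s\lambda.$$

At most one pair $(n,i)$ has $\varphi_{n,i}(t_s)>0$. The constraints indexed by the other pairs hold on all of $\{t_s\}\times K$. Fix $j\ge1$.

* If there is no such pair, or if $k(i)\le j$ so that $\ell_i(y_j)\ge1$, then $(t_s,\,z_s+s\lambda y_j)\in E$.
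* If $k(i)>j$, then $\ell_i(y_{m(i)})\ge k(i)>j$, so $(t_s,\,z_s+s\lambda y_j+s\lambda j^{-1}y_{m(i)})\in E$.

In both cases
$$d_E\big(p+s(q-p+\lambda y_j)\big)\le s\lambda/j.$$
The same estimate holds at all points of $E$ near $p$, and $\lambda$ depends continuously on $p$. So (1) gives $d_E^\circ(p;q-p+\lambda y_j)\le\lambda/j$. For $x^*\in\partial_Cd_E(p)$ it follows that $\langle x^*,q-p\rangle\le\lambda\|x^*\|+\lambda/j$. Letting $j\to\infty$, we obtain
$$\langle x^*,q-p\rangle\le2^{1-N}\|x^*\|\,\|q-p\|.$$
This inequality is homogeneous in $x^*$, so $E$ is $\partial_C$-m-subconvex at the origin.

Next we show that $e^*\in N_C(E,p_n)$. Otherwise there is $(\tau,w)\in T_C(E,p_n)$ with $\tau>0$. Fix $k$ and let $i_m$ be the index of the pair $(k,m)$. The points $(a_{n,i_m},0)$ belong to $E$ and tend to $p_n$ as $m\to\infty$. Define $s_m>0$ by requiring that $4\tau s_m$ be the length of $I_{n,i_m}$; then $s_m\to0$.

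By (1), there are $(\tau_m,w_m)\to(\tau,w)$ such that $(a_{n,i_m}+s_m\tau_m,\ s_mw_m)\in E$. For large $m$ the first coordinate lies in the left half of $I_{n,i_m}$. The corresponding constraint, divided by $s_m$, reads
$$g_k(w_m)+kg_m(w_m)\ge2^{-n}\tau_m.$$
Since $(g_m)$ is bounded, (13) yields $g_k(w)\ge2^{-n}\tau$. This holds for every $k$, which contradicts (13). Hence $E$ is not $\partial_C$-subconvex at the origin.

*Necessity in* (b) *and* (c). Take $y_i\in Y$ and $y_i^*\in Y^*$ with $\|y_i\|\le2$ and $\|y_i^*\|=\langle y_i^*,y_i\rangle=1$. Let $E$ be the graph of
$$g(t):=\sum_{n,i}\varphi_{n,i}(t)y_i.$$
By (12), $g$ is Lipschitzian with rate $2^{1-N}$ on $]-\infty,2^{-N}]$. Hence $d_E(p+s(q-p))\le2^{2-N}s\|q-p\|$ for $p,q\in E\cap B(0,2^{-N})$ and $s\in[0,1]$. By Proposition 3.2, $E$ is metrically subconvex at the origin, and so it is $\partial_F$-subconvex there.

Over the interiors of the left and right halves of $I_{n,i}$, the set $E$ is a segment directed by $(1,2^{-n}y_i)$ and $(1,-2^{-n}y_i)$ respectively. Thus $e^*-2^ny_i^*$ and $e^*+2^ny_i^*$ are Fréchet normals at points that tend to $p_n$ as $i\to\infty$.

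If $\dim X=\infty$, the Josefson–Nissenzweig theorem [7, Ch. XII] provides a weak\* null sequence $(y_i^*)$ in the unit sphere of $Y^*$. With this choice $e^*\in N_L(E,p_n)$, which proves (b).

If $\dim X\ge2$, take $y_i=y$ and $y_i^*=y^*$ independent of $i$. By (2), both $e^*\pm2^ny^*$ lie in the convex cone $\mathbb R_+\partial_Cd_E(p_n)$. So does their average $e^*$, which proves (c).

*Necessity in* (d). If $Y$ is not an Asplund space, it has an equivalent norm $\nu$ that is nowhere Fréchet differentiable [6, Thm. I.5.3]. Let $E:=\{(t,y):t\le\nu(y)\}$. A Fréchet normal $\lambda e^*+y^*$ at $(\nu(y),y)$ satisfies $\lambda\ge0$ and
$$\lambda\big(\nu(y+w)-\nu(y)\big)+\langle y^*,w\rangle\le o(\|w\|).$$
If $\lambda>0$, the convex function $\nu$ would be Fréchet differentiable at $y$. So $\lambda=0$, and then $y^*=0$. All Fréchet normal cones are thus trivial, and $E$ is $\partial_F$-subconvex at the origin. But $E$ is a closed cone not containing $e$. Hence $e\notin T_C(E,0)$ and $N_C(E,0)\ne\{0\}$. □

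## 5. Appendix: subdifferentials

A *subdifferential* on $X$ assigns a set $\partial f(x)\subset X^*$ to each lower semicontinuous function $f:X\to\mathbb R\cup\{+\infty\}$ and each point $x$ where $f$ is finite. We use only the following part of the framework of [17, Def. 6.1 and Prop. 6.3].

(P1) If $x$ is a local minimizer of $f$, then $0\in\partial f(x)$.

(P2) For convex $f$, $\partial f$ is the subdifferential of convex analysis.

(P3) If $g$ is Lipschitzian and strictly differentiable at $x$, then $\partial(f+g)(x)=\partial f(x)+g'(x)$.

(P4) If $A$ is a linear automorphism of $X$, then $\partial\big(f(x+A\,\cdot)\big)(0)=\partial f(x)\circ A$.

(P5) If $f$ is Lipschitzian with rate $\kappa$ near $x$, then $\partial f(x)\subset\kappa B_{X^*}$.

(P6) The sets $\partial\iota_E(x)$ are cones.

Consider all triples $(g,h,x)$ in which $g$ is lower semicontinuous and finite at $x$, $h$ is locally Lipschitzian, and $x$ is a local minimizer of $g+h$. Following [17], $\partial$ is *reliable* on $X$ if one always has $0\in\partial g(x)+\partial h(x)$. It is *trustworthy* on $X$ if there always exist $u_n,w_n\to x$, $u_n^*\in\partial g(u_n)$ and $w_n^*\in\partial h(w_n)$ with $g(u_n)\to g(x)$ and $\|u_n^*+w_n^*\|\to0$.

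The Clarke subdifferential is reliable on every Banach space. The Fréchet subdifferential is trustworthy on Asplund spaces. The Dini–Hadamard subdifferential is trustworthy on spaces with an equivalent Gâteaux smooth norm, in particular on separable spaces. See [9], [16].

Comparisons of the following kind are known for other lists of axioms (see [9]). We give a proof for the list above. It shows that the assumption "$\partial$ is larger than $\partial_F$" in [17, Thm. 2.10] is automatically satisfied.

**Lemma 5.1.** *Every subdifferential satisfies $\partial_Ff(x)\subset\partial f(x)$. If $f$ is Lipschitzian, then also $\partial f(x)\subset\partial_Cf(x)$.*

**Proof.** Let $x^*\in\partial_Ff(x)$. There is a nondecreasing function $\rho:\mathbb R_+\to[0,1]$ with $\rho(0+)=0$ such that $f(x+w)\ge f(x)+\langle x^*,w\rangle-\rho(\|w\|)\|w\|$ for small $w$. Let $\theta(r):=\int_0^{2r}\rho$. Then $\theta(r)\ge r\rho(r)$, and $\theta$ is Lipschitzian with rate $2\rho(2r)$ on $[0,r]$. So $g:=\theta(\|\cdot-x\|)-x^*$ is Lipschitzian and strictly differentiable at $x$, with derivative $-x^*$. Since $f+g$ has a local minimum at $x$, (P1) and (P3) give $x^*\in\partial f(x)$.

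Now let $f$ be Lipschitzian with rate $\kappa$. Let $x^*\in\partial f(x)$, $\|v\|=1$ and $\alpha>f^\circ(x;v)$. Choose $v^*\in X^*$ with $\|v^*\|=\langle v^*,v\rangle=1$. For $0<\lambda<1$ set
$$Au:=\lambda u+(1-\lambda)\langle v^*,u\rangle v,\qquad k(u):=f(x+Au)+\kappa\langle v^*,u\rangle.$$
Then $A$ is an automorphism and $Av=v$.

Let $u,u'$ be near $0$, ordered so that $s:=\langle v^*,u'-u\rangle\ge0$. We have $\|A(u'-u)-sv\|\le2\lambda\|u'-u\|$ and
$$0\le f(x+Au+sv)-f(x+Au)+\kappa s\le(\alpha+\kappa)s.$$
Hence $k$ is Lipschitzian near $0$ with rate $\alpha+\kappa+2\kappa\lambda$. By (P3)–(P5), this number bounds the norm of $x^*\circ A+\kappa v^*$. Evaluating at $v$ gives $\langle x^*,v\rangle\le\alpha+2\kappa\lambda$. Letting $\lambda\downarrow0$ and $\alpha\downarrow f^\circ(x;v)$, we get $x^*\in\partial_Cf(x)$. □

## 6. Conclusion

For a closed set and a trustworthy subdifferential, subconvexity at one point gives regularity there in every Banach space. Subconvexity at all points of a relatively open subset is equivalent to the local existence of almost straight $C^1$ paths. The following questions are not settled here.

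(1) Does subsmoothness at a single point imply smooth approximate convexity at that point?

(2) Can the phenomenon of Example 3.6 occur in a Hilbert space?

(3) Can reliability be weakened to trustworthiness in case (B)?

### Comparison with earlier work

For $\partial=\partial_C$, the equalities of Theorem 2.4 are due to Thibault, in any Banach space and under a one-sided assumption. See [19, Lemma 5.15 and Prop. 7.7], as reported in [17, Section 7]. Section 2 adds the passage from smaller subdifferentials outside Asplund spaces, by a classical variational argument. The implication (c)⇒(a) of Proposition 3.2, and its converse in Asplund spaces, are in [14] and [17].

The closest predecessor of Theorem 3.3 is [13], where the definition of smooth approximate convexity originates and where it is shown to imply super-regularity. The existence of smooth paths is proved there for amenable sets and for prox-regular sets in finite dimensions. Sets of both kinds are super-regular at all nearby points (see [11], [12]), so in $\mathbb R^n$ both results are special cases of Theorem 3.3. Our construction needs no representation of the set, no nearest points and no compactness.

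Theorem 4.1(a) is related to a result of Ostrovskii [15]: the dual of every nonreflexive space contains a convex set whose weak\* closure is not exhausted by limits of bounded nets. Here the same phenomenon has to be realized by the cone generated by the Clarke subdifferential of a distance function.

## References

[1] D. Aussel, A. Daniilidis, L. Thibault: *Subsmooth sets: functional characterizations and related concepts*, Trans. Amer. Math. Soc. 357 (2005) 1275–1301.

[2] Y. Benyamini, J. Lindenstrauss: *Geometric Nonlinear Functional Analysis, Vol. 1*, American Mathematical Society, Providence (2000).

[3] F. H. Clarke: *Optimization and Nonsmooth Analysis*, SIAM, Philadelphia (1990).

[4] F. H. Clarke, Yu. S. Ledyaev: *Mean value inequalities in Hilbert space*, Trans. Amer. Math. Soc. 344 (1994) 307–324.

[5] A. Daniilidis, D. R. Luke, M. K. Tam: *Characterizations of super-regularity and its variants*, arXiv:1808.04978 (2018).

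[6] R. Deville, G. Godefroy, V. Zizler: *Smoothness and Renormings in Banach Spaces*, Longman, Harlow (1993).

[7] J. Diestel: *Sequences and Series in Banach Spaces*, Springer, New York (1984).

[8] M. Fabian, B. S. Mordukhovich: *Nonsmooth characterizations of Asplund spaces and smooth variational principles*, Set-Valued Analysis 6 (1998) 381–406.

[9] A. D. Ioffe: *On the theory of subdifferentials*, Adv. Nonlinear Analysis 1 (2012) 47–120.

[10] R. C. James: *Weak compactness and reflexivity*, Israel J. Math. 2 (1964) 101–119.

[11] A. S. Lewis, G. López-Acedo, A. Nicolae: *Local linear convergence of alternating projections in metric spaces with bounded curvature*, arXiv:2107.00365 (2021).

[12] A. S. Lewis, D. R. Luke, J. Malick: *Local linear convergence for alternating and averaged nonconvex projections*, Found. Comput. Math. 9 (2009) 485–513.

[13] A. S. Lewis, A. Nicolae, T. Tian: *Local geometry of feasible regions via smooth paths*, arXiv:2408.06984 (2024).

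[14] H. V. Ngai, J.-P. Penot: *Approximately convex sets*, J. Nonlin. Convex Analysis 8 (2007) 337–371.

[15] M. I. Ostrovskii: *Weak\* closures and derived sets in dual Banach spaces*, Note Mat. 31 (2011) 129–138.

[16] J.-P. Penot: *Calculus Without Derivatives*, Graduate Texts in Mathematics 266, Springer, New York (2013).

[17] J.-P. Penot: *Subconvex functions, relations and sets*, J. Convex Analysis 29 (2022) 1225–1250.

[18] G. de Rham: *Un peu de mathématiques à propos d'une courbe plane*, Elem. Math. 2 (1947) 73–76, 89–97.

[19] L. Thibault: *Subsmooth functions and sets*, Linear Nonlin. Analysis 4 (2018) 157–269.

[20] J. S. Treiman: *Characterization of Clarke's tangent and normal cones in finite and infinite dimensions*, Nonlin. Analysis 7 (1983) 771–783.
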